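# Beyond the pNML: The Exact Min-Max Regret of Linear Regression under Any Train–Test Split

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bibas, Fogel and Feder computed the min-max log-loss regret of linear regression for individual data with one designated test sample. It is attained by the predictive normalized maximum likelihood (pNML) learner. We solve the min-max problem for every distribution over test sets, every design and every ridge parameter. The optimal learner consists of the conditionals of a single Gaussian, whose precision matrix solves an explicit equation. A special case settles, for linear regression, the leave-one-out problem posed by Fogel and Feder. There the pNML is optimal only under an equal-leverage condition and can lose a factor arbitrarily close to two. For a hard norm constraint we determine the leave-one-out regret within absolute constants, and within a factor $1+o(1)$ as the total regret grows, uniformly over all designs. This makes the "learnable space" condition for over-parameterized regression necessary as well as sufficient.

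## I. Introduction

Linear regression is one of the few models in which questions about generalization can have exact answers, even with more parameters than samples. Universal learning asks these questions without assuming that the data are random.

In this framework a learner sees $N$ labeled samples and a test feature, assigns a density $q$ to the test label, and pays $-\log q(y)$. It competes with a genie that fits all $n=N+1$ samples using the class

$$p_\theta(y|x)=\frac1{\sqrt{2\pi\sigma^2}}\exp\Big\{-\frac{(y-x^T\theta)^2}{2\sigma^2}\Big\},\qquad \theta\in\mathbb R^M. \tag{1}$$

The difference between the two losses is the regret. The main result of Bibas, Fogel and Feder [1] concerns a genie with ridge parameter $\lambda$ and a designated test sample $i$. The min-max regret is then attained by the pNML and equals

$$\Gamma_i(\lambda)=\log\Big(1+\sum_{m=1}^M\frac{(x_i^Tu_m)^2}{N\eta_m+\lambda}\Big), \tag{2}$$

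where $(\eta_m,u_m)$ are the eigenpairs of the empirical correlation matrix of the other $N$ features. Test vectors for which (2) is small form the *learnable space*.

In (2) the labels are chosen with knowledge of which sample is the test. If the data are fixed first and split afterwards, as in cross-validation, the average of (2) is only an upper bound. Fogel and Feder [2] formulated the leave-one-out version of this problem and left it open. Moreover, a ridge genie differs from a genie restricted to $|\theta|\le A$, whose Lagrange multiplier depends on the labels. So (2) does not say when a norm-bounded class fails to be learnable.

This paper makes three contributions.

First, we find the exact min-max learner and regret for an arbitrary distribution over test sets (Theorem 1). Formula (2) is the case of a point mass on one sample. For leave-one-out testing we obtain a nuclear-norm formula and the exact condition under which the pNML is optimal (Theorem 2).

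Second, for the class $|\theta|\le A$ we show that a regularized version of this learner has the optimal leading constant, with no assumption on the design or the dimension. The order of the relative error is best possible (Theorem 3).

Third, we characterize the learnable space. For bounded features the leading term of the regret is an explicit function of the spectrum (Theorem 4). For arbitrary features the regret is within absolute constants of the average of (2) at one specified $\lambda$ (Theorem 5).

Section II reviews related work and Section III defines the problem. Section IV evaluates the min-max learner, Section V treats the norm constraint, and Section VI the learnable space. Examples are in Section VII and conclusions in Section VIII.

## II. Related Works

**The pNML for regression.** Bibas and Feder bounded the pNML regret when the norm is limited to that of the minimum norm interpolator [3]. They also computed a version with a luckiness penalty [4]. Both works use a designated test sample. Mourtada and Gaïffas [5] showed that the expected pNML regret bounds the excess risk for misspecified i.i.d. data.

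**Leave-one-out regret.** Forster and Warmuth [6] proved leave-one-out upper bounds for square-loss regression and for density estimation, including a Gaussian with unknown mean. Fogel and Feder [7] found the leading term of the min-max value for multinomials and gave bounds for VC classes. Qian and Xu [8] prove multiplicative oracle inequalities for general classes, and Gao and Qian [9] give order-optimal bounds for finite classes with bounded losses. We know of no earlier exact solution for regression with a general design.

**Ellipsoids.** Pinsker [10] found the sharp asymptotic risk of estimating a Gaussian mean in an ellipsoid. Section V follows his plan of confining a least favorable Gaussian to the constraint. Mourtada [11] characterized, up to constants, the regret of coding a whole label sequence against an ellipsoid.

**Borrowed tools.** The equalizer principle goes back to Shtarkov [12]. We apply it to Besag's pseudo-likelihood [13], and the matching lower bound is an erasure entropy [14]. Contraction in Thompson's metric is an established method for matrix equations; see, e.g., [15]. A related diagonal fixed point appears in private matrix factorization [16]. The cosine-squared prior of Section VI is classical [17].

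## III. Formal Problem Definition

Let $X=[x_1,\dots,x_n]\in\mathbb R^{M\times n}$ and $y\in\mathbb R^n$ be arbitrary. We take $\sigma=1$; for general $\sigma$, rescale the labels and replace $A$ by $A/\sigma$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $G=X^TX$.

Put $Q_\lambda=\lambda(G+\lambda I)^{-1}$ for $\lambda>0$, and let $Q_0$ be the orthogonal projection onto $\ker X$. With $Q=Q_\lambda$, the ridge fit $\hat\theta_\lambda$ to all $n$ samples satisfies

$$y-X^T\hat\theta_\lambda=Qy,\qquad \lambda|\hat\theta_\lambda|^2=y^T(Q-Q^2)y,\qquad \min_\theta\{|y-X^T\theta|^2+\lambda|\theta|^2\}=y^TQy. \tag{3}$$

The leverage of sample $i$ is $h_i=1-Q_{ii}$, and (2) reads $\Gamma_i(\lambda)=-\log Q_{ii}$. Write $\Gamma(\lambda)=\sum_i\Gamma_i(\lambda)$.

A *split scheme* is a family $\mathcal S$ of nonempty test sets $S\subseteq\{1,\dots,n\}$ with weights $w_S>0$. A learner is any family of conditional densities $q_S(y_S|y_{S^c})$, which may depend on $X$. We remove the constant shared with the genie and write its loss as

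$$\ell_S(q,y)=-\log q_S(y_S|y_{S^c})-\tfrac{|S|}2\log2\pi .$$

If the weighted loss of the genie is $F(y)$, the min-max regret is

$$R^*=\inf_q\sup_{y\in\mathbb R^n}\Big\{\sum_{S\in\mathcal S}w_S\,\ell_S(q,y)-F(y)\Big\}. \tag{4}$$

When the weights sum to one, this is the expected regret under a random split. Leave-$k$-out and $K$-fold testing are examples.

The ridge genie of [1] has $F(y)=\frac12y^TBy$ with $B=Q\Pi Q$, where $\Pi$ is diagonal and $\Pi_{ii}=\sum_{S\ni i}w_S$. We will solve (4) for every $B\succeq0$.

The *leave-one-out* scheme has all singletons as test sets, each with weight one. Its value is a total regret, and division by $n$ gives the criterion of [2], [7]. We denote this value by $V(B)$ when $F(y)=\frac12y^TBy$, and by $V_A$ for the norm-constrained genie

$$F_A(y)=\tfrac12\min_{|\theta|\le A}|y-X^T\theta|^2. \tag{5}$$

We use the following standard facts.

- The matrix square root and logarithm preserve the order $\preceq$, and inversion reverses it. The nuclear norm satisfies $\|Z\|_*\ge\operatorname{tr}Z$, with equality exactly when $Z$ is symmetric positive semidefinite [18].
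- The positive definite matrices are complete in Thompson's metric $\inf\{\log t:t^{-1}P'\preceq P\preceq tP'\}$ [19].
- A real random variable with finite variance and Fisher information $\mathcal I$ has differential entropy at least $\frac12\log(2\pi e/\mathcal I)$. For independent variables, $1/\mathcal I(Z+Z')\ge1/\mathcal I(Z)+1/\mathcal I(Z')$. Both inequalities are Stam's [20].

## IV. Min-Max Learner Evaluation

### A. An arbitrary split

Let $F(y)=\frac12y^TBy$ with $B\succeq0$. Assume for now that the test sets cover $\{1,\dots,n\}$ and that every block $B_{SS}$, $S\in\mathcal S$, is nonsingular.

Let $E_S$ consist of the columns of $I$ indexed by $S$. For $J\succeq0$ with all $J_{SS}\succ0$, define

$$\Psi(J)=\sum_Sw_SE_SJ_{SS}^{-1}E_S^T,\qquad q^J_S(\cdot|y_{S^c})=\mathcal N\big(-J_{SS}^{-1}J_{SS^c}y_{S^c},\;J_{SS}^{-1}\big). \tag{6}$$

Then $\ell_S(q^J,y)=\frac12(Jy)_S^TJ_{SS}^{-1}(Jy)_S-\frac12\log\det J_{SS}$, so

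$$\sum_Sw_S\ell_S(q^J,y)=\tfrac12y^TJ\Psi(J)Jy-\tfrac12\sum_Sw_S\log\det J_{SS}. \tag{7}$$

The regret is therefore the same for all labels if

$$J\,\Psi(J)\,J=B. \tag{8}$$

**Solving the equation.** Write $B=LL^T$ with $L$ of full column rank. For $P\succ0$ put

$$J(P)=L(L^TPL)^{-1/2}L^T .$$

This matrix solves $JPJ=B$. It is the only positive semidefinite solution, because $P^{1/2}JP^{1/2}$ must be the square root of $P^{1/2}BP^{1/2}$.

Since $B_{SS}\succ0$, the rows of $L$ indexed by $S$ are independent, so $J(P)_{SS}\succ0$. Since the test sets cover all indices, $\Phi(P)=\Psi(J(P))$ is positive definite. Solutions of (8) thus correspond one-to-one to fixed points of $\Phi$.

If $P\preceq tP'$, then $J(P)\succeq t^{-1/2}J(P')$. Taking blocks and inverting gives $\Phi(P)\preceq t^{1/2}\Phi(P')$. Hence $\Phi$ contracts Thompson's metric by a factor $1/2$, and (8) has exactly one solution $J$.

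**No learner does better.** Let $Y\sim\mathcal N(0,(J+\epsilon I)^{-1})$. Given $Y_{S^c}$, the vector $Y_S$ is Gaussian with covariance $(J_{SS}+\epsilon I)^{-1}$. Cross-entropy is at least entropy, so every learner satisfies

$$\mathbb E\,\ell_S(q,Y)\ge\tfrac{|S|}2-\tfrac12\log\det(J_{SS}+\epsilon I).$$

For the genie, (8) gives

$$\mathbb E\,Y^TBY=\operatorname{tr}\big(\Psi(J)\,J(J+\epsilon I)^{-1}J\big)\le\operatorname{tr}(\Psi(J)J)=\sum_Sw_S|S| .$$

Subtracting and letting $\epsilon\to0$ yields $R^*\ge-\frac12\sum_Sw_S\log\det J_{SS}$, which matches (7).

**Singular blocks.** Keeping one term of $\Psi$ in (8) shows that

$$w_SJ_{SS}\preceq B_{SS}. \tag{9}$$

Replacing $B$ by $B+\epsilon I$ can only lower $R^*$. Hence, for every $B\succeq0$,

$$R^*\ge-\tfrac12\sum_Sw_S\log\det\big((B_{SS}+\epsilon I)/w_S\big).$$

This diverges as $\epsilon\to0$ if some $B_{SS}$ is singular.

**Samples that are never tested.** Let $\mathcal T$ be the union of the test sets, and put $c=-B_{\mathcal T\mathcal T}^{+}B_{\mathcal T\mathcal T^c}y_{\mathcal T^c}$. The learner always knows $c$. Completing the square gives

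$$y^TBy\ge(y_{\mathcal T}-c)^TB_{\mathcal T\mathcal T}(y_{\mathcal T}-c),$$

with equality when $y_{\mathcal T^c}=0$. So the value is that of the problem with matrix $B_{\mathcal T\mathcal T}$, and the optimal learner for that problem is applied to $y_{\mathcal T}-c$. We have proved the following.

**Theorem 1.** *Let $F(y)=\frac12y^TBy$ with $B\succeq0$. Consider any split scheme, reduced as above so that its test sets cover all indices. If some $B_{SS}$ is singular, then $R^*=\infty$. Otherwise (8) has a unique solution $J\succeq0$ with all $J_{SS}\succ0$, and*

$$R^*=-\tfrac12\sum_{S}w_S\log\det J_{SS}. \tag{10}$$

*The learner $q^J$ has exactly this regret for every $y$. The iteration $P\leftarrow\Phi(P)$ converges to $\Psi(J)$ from any $P\succ0$, and each step at least halves the Thompson distance.*

To recover [1], take the single test set $\{i\}$ with weight one, so that $B=Qe_ie_i^TQ$. The reduced problem is scalar, with $J=Q_{ii}^2$ and $R^*=\Gamma_i(\lambda)$. The learner is $\mathcal N(c,Q_{ii}^{-2})$. Here $c$ is the label that makes $(Qy)_i$ vanish, which is the ridge prediction from the training set. This is the pNML, with or without regularization.

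### B. Leave-one-out

Assume all $B_{ii}>0$, and put $D=\operatorname{diag}(d_i)$ with $d_i=J_{ii}^{-1/2}$. Theorem 1 becomes

$$JD^2J=B,\qquad V(B)=\log\det D, \tag{11}$$

and the matrix $DJD=(DBD)^{1/2}$ has unit diagonal.

Let $\Delta=\operatorname{diag}(\delta_i)\succ0$. The matrices $B^{1/2}\Delta$ and $DJ\Delta$ have the same Gram matrix $\Delta B\Delta$. Therefore

$$\|B^{1/2}\Delta\|_*\ge\operatorname{tr}(DJ\Delta)=\sum_i\delta_i/d_i,$$

with equality at $\Delta=D$. Since $\log\delta+1-\delta/d\le\log d$, we get

$$V(B)=\max_\Delta\big\{\log\det\Delta+n-\|B^{1/2}\Delta\|_*\big\}=\max_\Delta\Big\{\log\det\Delta-n\log\frac{\|B^{1/2}\Delta\|_*}n\Big\}. \tag{12}$$

The second form follows by optimizing the scale of $\Delta$.

Replacing the nuclear norm by the trace in the first form gives

$$V(B)\le-\sum_i\log(B^{1/2})_{ii}. \tag{13}$$

The relaxed problem has the unique maximizer $\delta_i=1/(B^{1/2})_{ii}$. So (13) is an equality exactly when $B^{1/2}\Delta$ is symmetric positive semidefinite at this $\Delta$, that is, when $B^{1/2}$ and $\Delta$ commute.

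For lower bounds, use the second form with $\Delta=I$, and then with $\delta_i=B_{ii}^{-1/2}$. In the latter case Cauchy–Schwarz gives $\|B^{1/2}\Delta\|_*\le\sqrt{n\operatorname{rank}B}$. Thus

$$V(B)\ge n\log\frac n{\operatorname{tr}B^{1/2}},\qquad V(B)\ge-\frac12\sum_i\log B_{ii}+\frac n2\log\frac n{\operatorname{rank}B}. \tag{14}$$

The ridge genie has $B=Q^2$, so $B^{1/2}=Q$ and $B_{ii}\le Q_{ii}$. The leave-one-out regret of the pNML is $\Gamma(\lambda)$ for every $y$. This gives the following comparison.

**Theorem 2.** *Let $\lambda\ge0$ and $Q=Q_\lambda$, and suppose all $h_i<1$. The min-max leave-one-out regret against the ridge genie is*

$$V(Q^2)=n\log\frac{n}{\min\{\|Q\Delta\|_*:\ \Delta\succ0\text{ diagonal},\ \det\Delta=1\}},$$

*and*

$$\frac12\Gamma(\lambda)+\frac n2\log\frac n{\operatorname{rank}Q}\;\le\;V(Q^2)\;\le\;\Gamma(\lambda).$$

*The pNML is min-max optimal if and only if $h_i=h_j$ whenever $Q_{ij}\ne0$.*

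Section VII shows that the factor $1/2$ cannot be improved.

By uniqueness, $J$ is equivariant under permutations of the samples. So $q^J$ is an ordinary batch learner, a function of the training set and the test feature. For i.i.d. data with finite second moments and $\Gamma(0)<\infty$ almost surely, exchangeability bounds its expected excess risk over (1) by $\mathbb EV(Q_0)/n$. This never exceeds the pNML bound $\mathbb E\Gamma(0)/n$ of [5]. When that bound is finite, ours is strictly smaller unless the equal-leverage condition holds almost surely.

## V. The Min-Max Learner with Regularization

We now take the genie (5), with $A>0$ and $X\neq0$. By (3), $F_A(y)\ge\frac12y^TQ_\lambda y-\frac12\lambda A^2$. The learner of Theorem 1 with $B=Q_\lambda$ therefore gives

$$V_A\le U_A:=\inf_{\lambda>0}\big\{V(Q_\lambda)+\tfrac12\lambda A^2\big\}. \tag{15}$$

We show that this bound is asymptotically exact.

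**A Fisher information bound.** Let $Y$ have finite second moments and a $C^1$ density $p$ with $\mathcal I_i=\mathbb E(\partial_i\log p(Y))^2<\infty$. Apply Stam's entropy inequality to $Y_i$ given the other coordinates, and then Jensen's inequality. Every learner has $\mathbb E\,\ell_{\{i\}}\ge\frac12(1-\log\mathcal I_i)$, so

$$V_A\ge\tfrac12\sum_i(1-\log\mathcal I_i)-\mathbb EF_A(Y). \tag{16}$$

A standard Gaussian $Y$ shows that $V_A\ge0$.

**Confining a Gaussian to the constraint.** Fix $\lambda>0$ and a diagonal $\Delta\succ0$, and let $J\succ0$ solve $J\Delta^2J=Q$. Put

$$\Sigma=J^{-1},\qquad \Omega=\Delta J\Delta,\qquad W=Q-Q^2,\qquad T=Y^TWY=\lambda|\hat\theta_\lambda(Y)|^2 .$$

Let $\omega_1\ge\dots\ge\omega_n$ be the eigenvalues of $\Omega$, and let $Y$ have density $p=\mathcal N(0,\Sigma)$. Suppose that

$$m:=\mathbb ET=\lambda A^2. \tag{17}$$

We can write $T=\sum_jt_jz_j^2$, where the $z_j$ are independent standard Gaussians and $t_1\ge\dots\ge t_n\ge0$ are the eigenvalues of $\Sigma^{1/2}W\Sigma^{1/2}$. Since $W\preceq Q$, and $\Sigma^{1/2}Q\Sigma^{1/2}=J^{1/2}\Delta^2J^{1/2}$ has the spectrum of $\Omega$, we have $t_j\le\omega_j$.

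Put $\tau^2=\operatorname{Var}T=2\sum_jt_j^2>0$. Then

$$\mathbb E(T-m)^4=3\tau^4+48\sum_jt_j^4\le15\tau^4,$$

and Hölder's inequality gives $\mathbb E|T-m|\ge\tau/\sqrt{15}$. Let $\psi=(m-T)_+$. As $\mathbb E\psi=\frac12\mathbb E|T-m|$, we obtain

$$\mathbb E\psi^2\ge\frac{\tau^2}{60},\qquad \frac{\mathbb E\psi^3}{\mathbb E\psi^2}\le\Big(\frac{\mathbb E\psi^4}{\mathbb E\psi^2}\Big)^{1/2}\le30\tau. \tag{18}$$

We apply (16) to the $C^1$ density $\tilde p=\psi^2p/\mathbb E\psi^2$, with expectation $\tilde{\mathbb E}$ and Fisher informations $\mathcal I_i$. On its support $|\hat\theta_\lambda|\le A$, so (3) and (18) give

$$\tilde{\mathbb E}F_A\le\tfrac12\tilde{\mathbb E}[Y^TQY-T]\le\tfrac12\tilde{\mathbb E}\,Y^TQY-\tfrac12m+15\tau. \tag{19}$$

Where $\psi>0$ we have $\nabla\log\tilde p+Jy=-4Wy/\psi$. Multiply by $\Delta$, take squared norms, and integrate against $\tilde p$. Integration by parts turns the cross term into $-2\operatorname{tr}(\Delta^2J)$. Hence

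$$\sum_i\delta_i^2\mathcal I_i-2\operatorname{tr}\Omega+\tilde{\mathbb E}\,Y^TQY\le\frac{16\operatorname{tr}(\Delta^2W\Sigma W)}{\mathbb E\psi^2}\le480\,\omega_1. \tag{20}$$

The last step uses $\Delta^2\preceq\omega_1\Sigma$, the identity $\operatorname{tr}(\Sigma W\Sigma W)=\tau^2/2$, and (18).

Finally, $\frac12(1-\log\mathcal I_i)\ge\log\delta_i+1-\frac12\delta_i^2\mathcal I_i$. Substituting this, (19) and (20) into (16), we find that whenever (17) holds,

$$V_A\ge\log\det\Delta+n-\operatorname{tr}\Omega+\tfrac12\lambda A^2-15\tau-240\,\omega_1. \tag{21}$$

**Choosing the parameters.** Let $J$ and $\Delta=D$ be given by (11) with $B=Q_\lambda$. We check that (17) holds for some $\lambda$.

The fixed point of a continuous family of $\frac12$-contractions is continuous, so $J$ depends continuously on $Q\succ0$. As $\lambda\to\infty$ we have $Q\to I$ and $J\to I$, so $\mathbb ET/\lambda\to0$. By (9), $J_{ii}\le1$, so $D\succeq I$. It follows that $J^2\preceq Q$ and $\Sigma\succeq Q^{-1/2}$. Therefore

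$$\mathbb ET/\lambda\ge\operatorname{tr}\big(Q^{1/2}(I-Q)\big)/\lambda\to\infty\qquad(\lambda\to0).$$

Fix a $\lambda$ satisfying (17), and put $U=V(Q_\lambda)+\frac12\lambda A^2\ge U_A$. Since $\Omega$ has unit diagonal, (21) reads

$$V_A\ge U-15\tau-240\,\omega_1 .$$

**Bounding the error.** We have $\Omega^2=DQD\preceq D^2$, and so $\log\Omega\preceq\log D$. Using the unit diagonal twice,

$$\sum_j(\omega_j\log\omega_j-\omega_j+1)=\operatorname{tr}(\Omega\log\Omega)\le\operatorname{tr}(\Omega\log D)=\log\det D\le U .$$

All summands on the left are nonnegative. Suppose $U\ge2$. If $\omega_j>e\sqrt U$, its summand is at least $\frac12\omega_j\log U$, so these eigenvalues sum to at most $2U/\log U$. Together with $t_j\le\omega_j$ and $\sum_jt_j=m\le2U$, this gives

$$\omega_1\le e\sqrt U+\frac{2U}{\log U},\qquad \frac{\tau^2}2\le2eU^{3/2}+\Big(\frac{2U}{\log U}\Big)^2 .$$

Thus $V_A\ge U\,(1-C/\log(2+U))_+$ for an absolute constant $C$. Enlarging $C$ covers $U<2$. The right side is nondecreasing in $U$, so we may replace $U$ by $U_A$.

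**The error has the right order.** Take $A=1$, $v=n^{-1/2}(1,\dots,1)^T$ and $G=n^2vv^T+n^6(I-vv^T)$. Then $|v^TX^T\theta|\le n$ on the unit ball, so

$$F_A(y)\ge f(y):=\tfrac12(|v^Ty|-n)_+^2 .$$

The learner $q_{\{i\}}\propto e^{-f(y)/n}$ has normalizer $\sqrt n\,(2n+\sqrt{2\pi n})$. Hence

$$V_A\le n\log\big(\sqrt{2/\pi}\,n^{3/2}+n\big).$$

On the other hand, $\operatorname{tr}Q_\lambda^{1/2}\le\sqrt\lambda\,(n+1)/n^2$. Insert this in the first bound of (14), add $\lambda/2$, and minimize at $\lambda=n$. The result is

$$U_A\ge n\log\big(\sqrt e\,n^{5/2}/(n+1)\big).$$

Since $e>2/\pi$, there is $c>0$ with $V_A/U_A\le1-c/\log n\le1-c/\log U_A$ for large $n$. This completes the proof of the next result.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $n$, $M$, $X\ne0$ and $A>0$,*

$$\Big(1-\frac C{\log(2+U_A)}\Big)U_A\;\le\;V_A\;\le\;U_A .$$

*There are designs with $U_A\to\infty$ for which $V_A\le(1-c/\log U_A)\,U_A$, where $c>0$ is absolute.*

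## VI. Learnable Space

We now express $V_A$ through the eigenvalues of the data, and then through the learnability measure (2).

### A. Bounded features

Define

$$g(\lambda)=\sum_{j=1}^n\Big(1-\sqrt{\frac{\lambda}{\lambda+\mu_j}}\Big),\qquad \Lambda_A=\min_{\lambda>0}\big\{g(\lambda)+\tfrac12\lambda A^2\big\}. \tag{22}$$

The derivative $g'(\lambda)=-\operatorname{tr}(Q^{1/2}(I-Q))/(2\lambda)$ tends to $-\infty$ as $\lambda\to0$. So the minimum is attained at a stationary point $\lambda_1>0$.

Stationarity is exactly condition (17) for $\Delta=I$ and $J=\Omega=Q^{1/2}$. For this choice $n-\operatorname{tr}\Omega=g(\lambda_1)$, $\omega_1\le1$ and $\tau^2\le2m\le4\Lambda_A$. Hence (21) gives $V_A\ge\Lambda_A-30\sqrt{\Lambda_A}-240$.

For an upper bound let $\rho=\max_i|x_i|$. Then

$$1/(Q^{1/2})_{ii}\le1/Q_{ii}\le(Q^{-1})_{ii}\le1+\rho^2/\lambda .$$

By (13) and $-\log u\le(1-u)/u$, we get $V(Q_\lambda)\le(1+\rho^2/\lambda)\,g(\lambda)$. Since $g$ is decreasing, the choice $\lambda=\lambda_1+s$ gives

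$$U_A\le\Lambda_A+\rho^2\Lambda_A/s+sA^2/2 .$$

Optimizing over $s>0$ yields the following.

**Theorem 4.** *For every $X\ne0$ with $|x_i|\le\rho$ and every $A>0$,*

$$\Lambda_A-30\sqrt{\Lambda_A}-240\;\le\;V_A\;\le\;\Lambda_A+\rho A\sqrt{2\Lambda_A}.$$

The error terms do not otherwise depend on $n$ or $M$.

### B. Arbitrary features

The function $\operatorname{tr}(I-Q_\lambda)$ is positive and decreasing, so there is a unique $\lambda_0>0$ with

$$\lambda_0A^2=\sum_j\frac{\mu_j}{\mu_j+\lambda_0}=:k. \tag{23}$$

In this subsection $Q$, $h_i$, $\Gamma_i$ and $\Gamma$ are evaluated at $\lambda_0$. We have $k=\sum_ih_i\le\Gamma$ and $Q^{1/2}\succeq Q$. So (13) and (15) give $V_A\le\Gamma+k/2\le\frac32\Gamma$. The converse uses (16) twice.

**Pure noise.** Let $Y\sim\mathcal N(0,I)$, $H=I-Q$ and $\xi=Y^THY/k$. By (3) and (23), $|\hat\theta_{\lambda_0}|^2\le A^2\xi$. Thus $t\hat\theta_{\lambda_0}$ is feasible for $t=\min(1,\xi^{-1/2})$, and

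$$\tfrac12|Y|^2-F_A(Y)\ge t\,Y^THY-\tfrac{t^2}2Y^TH^2Y\ge\tfrac k2\min(\xi,\sqrt\xi).$$

The last function is concave in $\xi$, and $\xi$ is a convex combination of squared standard Gaussians. For $z\sim\mathcal N(0,1)$, (16) therefore gives

$$V_A\ge\tfrac k2\,\mathbb E\min(z^2,|z|)=\tfrac k2\Pr(|z|\le1)\ge k/3. \tag{24}$$

**A random signal.** Let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $G$, and let $\kappa_j=\lambda_0/(\lambda_0+\mu_j)$. For $\mu_j>0$ the vectors $a_j=Xv_j/\sqrt{\mu_j}$ are orthonormal.

Let the $\zeta_j$ be independent with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. With independent $Z\sim\mathcal N(0,I)$, set

$$\theta=\sum_{\mu_j>0}\sqrt{(1-\kappa_j)/\lambda_0}\;\zeta_ja_j,\qquad Y=X^T\theta+Z .$$

By (23), $|\theta|\le A$, so $\mathbb EF_A(Y)\le n/2$.

The coordinates $v_j^TY$ are independent. By Stam's convolution inequality, their Fisher informations $\iota_j$ satisfy

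$$\frac1{\iota_j}\ge1+\frac{(1-\kappa_j)^2}{\pi^2\kappa_j}\ge\max\Big(1,\frac1{\pi^2\kappa_j}\Big).$$

The Fisher information matrix of $Y$ is $\sum_j\iota_jv_jv_j^T$, so $\mathcal I_i\le\min(1,\pi^2Q_{ii})$. Now (16) gives

$$V_A\ge\tfrac12\sum_i(\Gamma_i-\log\pi^2)_+. \tag{25}$$

By convexity of $-\log(1-h)$,

$$\min(\Gamma_i,\log\pi^2)\le\frac{\log\pi^2}{1-\pi^{-2}}\,h_i\le2.55\,h_i .$$

Combining this with (24) and (25) yields $\Gamma\le2V_A+2.55k\le10V_A$.

**Theorem 5.** *For every $X\neq0$ and $A>0$, with $\lambda_0$ defined by (23),*

$$\tfrac1{10}\,\Gamma(\lambda_0)\;\le\;V_A\;\le\;\tfrac32\,\Gamma(\lambda_0).$$

Consequently, along any sequence of designs and radii, some learner has vanishing worst-case regret per sample **if and only if** the average of (2) at $\lambda_0$ tends to zero. The "large" eigenvalues that span the learnable space are those above $\lambda_0/N$.

## VII. Examples

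**Fitting a polynomial.** Fit a polynomial of degree $n-2$ at distinct points $s_1,\dots,s_n$, with $\lambda=0$. For $n=4$ this is the setting of the first experiment in [1]. Here $Q_0=vv^T$, where $v$ is the unit vector with $v_i\propto1/\prod_{j\ne i}(s_i-s_j)$.

Substitution in (11) gives $J=vv^T/n$. Both the optimal learner and the pNML are centered at the interpolating polynomial. With $K_i=v_i^{-2}$, the pNML uses variance $K_i^2$, whereas the optimal variance is $nK_i$. The regret is

$$V(Q_0)=\tfrac12\Gamma(0)+\tfrac n2\log n,$$

which attains the lower bound of Theorem 2. For the points $(-0.1,0,0.1,1)$ the total regret falls from about $13.6$ to $9.6$. As the first three points merge, $\Gamma(0)\to\infty$ and the ratio tends to $1/2$.

**Orthonormal features.** Let $X=I_n$ and $A=1$, so that $M>N$. Consider the pNML for the constrained class $|\theta|\le1$. When the training labels are zero, its genie clips the test label to $[-1,1]$. Its regret at $y=0$ is therefore $\log(1+\sqrt{2/\pi})$ per sample, for every $n$.

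In contrast, $V(Q_\lambda)=\frac n2\log(1+1/\lambda)$, and (15) with $\lambda=\sqrt n$ gives $V_A/n\le n^{-1/2}$. This class is learnable, although its own pNML does not learn it.

**Power-law spectrum.** Let $\mu_j=nj^{-1/\beta}$ with $0<\beta<1$, and keep $A$ fixed and $\rho$ bounded. Then $g(\lambda)=\sum_{j\le n}\phi(j/r)$, where $r=(n/\lambda)^\beta$ and $\phi(u)=1-(1+u^{-1/\beta})^{-1/2}$. The function $\phi$ decreases from one, and its integral is given by Euler's beta function:

$$c_\beta=\int_0^\infty\phi(u)\,du=\tfrac12\mathrm B\big(1-\beta,\tfrac12+\beta\big).$$

Comparing the sum with the integral gives $g(\lambda)=(c_\beta+o(1))\,r+O(1)$ as $n\to\infty$, uniformly over $\lambda\ge1$. Values $\lambda<1$ cost at least $g(1)\sim c_\beta n^\beta$, which is of larger order than the minimum. Minimizing in (22) and applying Theorem 4 gives

$$V_A\sim(1+\beta)\,c_\beta^{1/(1+\beta)}\Big(\frac{nA^2}{2\beta}\Big)^{\beta/(1+\beta)} .$$

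This is an analogue of Pinsker's constant for individual labels.

## VIII. Conclusions

The pNML formula for linear regression is the single-test-sample case of the matrix equation $J\Psi(J)J=B$. That equation gives the exact min-max learner under every random split. Under a norm constraint, the same construction attains the leading constant of the leave-one-out regret for all designs. The learnability measure of [1], averaged over the samples at the regularization level (23), decides whether the class can be learned.

The results assume a known noise variance, and the norm-constrained bounds concern leave-one-out testing only. The exact finite-sample value under a hard constraint remains open.
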